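# SHORT PROOFS OF CONSISTENCY AND THE CRAMÉR-RAO BOUND FOR SPARSE ONE-BIT REGRESSION WITH OUTLIERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tsakonas, Jaldén, Sidiropoulos and Ottersten stated two theorems on estimating a sparse vector from one-bit measurements with sparse outliers: a Cramér-Rao Lower Bound (CRLB), and the consistency of the Maximum Likelihood (ML) estimator when the number of outliers is sublinear. We give short, self-contained proofs of both. For consistency, we add a small constant $\delta$ to every factor of the likelihood. Each outlier then costs at most a factor $1/\delta$, whatever its position or size, and the classical square-root bound on the error probability finishes the argument. The proof uses no law of large numbers, no Gaussian tail estimate and no moment of the regressors, and it gives an exponentially small error probability. The CRLB follows by expanding one square.

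***Index Terms***— Sparsity, outliers, probit model, consistency, Hellinger affinity, Cramér-Rao bound.

## 1. INTRODUCTION

A regression model can be protected against gross errors by giving every measurement its own unknown offset and requiring most offsets to vanish [1], [2]. The price is a nuisance parameter whose dimension grows with the sample size, so the textbook results on ML estimation do not apply directly.

Tsakonas *et al.* [3] studied two models of this kind. Given regressors $\mathbf d_1,\dots,\mathbf d_N\in\mathbb R^p$, one observes either

$$r_i=\mathbf d_i^{\mathrm T}\mathbf w+o_i+e_i\quad\textbf{(M1)}\qquad\text{or}\qquad y_i=\operatorname{sign}(r_i)\quad\textbf{(M2)}.$$

The $e_i$ are i.i.d. $\mathcal N(0,\sigma^2)$ with known $\sigma>0$, independent of the regressors. The deterministic unknowns lie in the compact sets

$$\mathcal W\triangleq\{\mathbf w\in\mathbb R^p:\|\mathbf w\|_0\le\kappa_w,\ \|\mathbf w\|_\infty\le R_w\},\qquad \mathcal O\triangleq\{\mathbf o\in\mathbb R^N:\|\mathbf o\|_0\le\kappa_o,\ \|\mathbf o\|_\infty\le R_o\},$$

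where $\|\cdot\|_0$ counts non-zero entries, $\kappa_w,\kappa_o$ are positive integers, and $R_w,R_o>0$. For **(M2)**, Theorem 1 of [3] gives the CRLB and Theorem 2 gives ML consistency. Both proofs are deferred to [4]. Our main goal is a simple proof of Theorem 2. We also prove Theorem 1, and keep the original numbering. Neither proof relies on a cited result, but both borrow ideas from the following work.

*Consistency:* The standard proof for the probit model [5] bounds the growth of the log-likelihood by a Gaussian tail estimate and assumes second moments for the regressors. It then applies a uniform law of large numbers, the information inequality, and a theorem on convergence of maximizers. To cover **(M2)**, that route must also control the true outliers, and the fitted ones uniformly over $\mathcal W\times\mathcal O$. We take it as our point of comparison, since the full text of [4] was not available to us. Related trimmed likelihood estimators are analyzed in [6] by resilience arguments, with error rates, for sub-Gaussian regressors.

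Our proof uses two classical tools: Wald's finite covering of the parameter set [7], and the square-root (Hellinger) bound for a local envelope of the likelihood, as in Ibragimov and Has'minskii [8, Ch. I] and Wong and Shen [9]. The step contributed here is inequality (7), which makes one envelope absorb both the true and the fitted outliers. Adding a constant to a density to accommodate outliers is known as a way of defining robust estimators [10]. Here the constant appears only in the analysis.

*Constrained CRLBs:* In [3], Theorem 1 is deduced from the general constrained bound of Ben-Haim and Eldar [11]; see also [12] and the recent extension to arbitrary constraint sets in [13]. This requires checking a range condition and extracting a block from the pseudo-inverse of the reduced information matrix of $(\mathbf w,\mathbf o)$. We use the classical covariance argument behind those bounds, but eliminate $\mathbf o$ first, which removes both steps.

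## 2. IDENTIFICATION & UNBIASEDNESS

Let $\mathbf D\triangleq[\mathbf d_1,\dots,\mathbf d_N]$ and $\mathbf Q\triangleq[\mathbf D^{\mathrm T}\ \mathbf I_N]$, and let $\Phi$ and $\varphi$ be the standard Gaussian distribution function and density. Under **(M2)**, given $\mathbf D$, the outcome $\mathbf y\in\{\pm1\}^N$ has probability

$$P_{\mathbf y}(\mathbf w,\mathbf o)=\prod_{i=1}^N\Phi\!\left(\frac{y_i(\mathbf d_i^{\mathrm T}\mathbf w+o_i)}{\sigma}\right).\tag{1}$$

The identification condition of [3], which goes back to [14], is

$$\operatorname{Spark}(\mathbf Q)>2(\kappa_w+\kappa_o).\tag{2}$$

It means that every non-zero null vector of $\mathbf Q$ has more than $2(\kappa_w+\kappa_o)$ non-zero entries.

For the CRLB, fix $\mathbf D$ and a point $(\mathbf w,\mathbf o)$. Let $\mathbf U_s$ consist of the columns of $\mathbf I_p$ indexed by the support of $\mathbf w$ if $\|\mathbf w\|_0=\kappa_w$, and let $\mathbf U_s=\mathbf I_p$ otherwise. Define $\mathbf U_o$ likewise from $\mathbf I_N$, $\mathbf o$ and $\kappa_o$.

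The mean of an estimator $\hat{\mathbf w}$ depends on the parameters only through $\mathbf x\triangleq\mathbf D^{\mathrm T}\mathbf w+\mathbf o$. Write $\mathbf G\triangleq\partial\,\mathbb E\hat{\mathbf w}/\partial\mathbf x\in\mathbb R^{p\times N}$. Following [11], we call $\hat{\mathbf w}$ *unbiased at* $(\mathbf w,\mathbf o)$ if the bias $\mathbb E\hat{\mathbf w}-\mathbf w$ vanishes there together with its derivatives in the feasible directions. By the chain rule, the derivative conditions read

$$\mathbf G\mathbf D^{\mathrm T}\mathbf U_s=\mathbf U_s,\qquad \mathbf G\mathbf U_o=\mathbf 0.\tag{3}$$

Ordinary unbiasedness on $\mathcal W\times\mathcal O$ implies (3), using one-sided derivatives on the faces of the boxes. No estimator of $\mathbf o$ is required.

## 3. CRLB FOR MODELS M2 & M1

In **(M2)**, the scores with respect to $\mathbf x$ are

$$s_i\triangleq\frac{\partial\log P_{\mathbf y}}{\partial x_i}=\frac{y_i\,\varphi(x_i/\sigma)}{\sigma\,\Phi(y_ix_i/\sigma)}.$$

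They are independent, and summing over $y_i=\pm1$ gives

$$\mathbb E s_i=0,\qquad \mathbb E s_i^2=\Lambda_{ii}\triangleq\frac{\varphi(x_i/\sigma)^2}{\sigma^2}\left[\frac1{\Phi(x_i/\sigma)}+\frac1{\Phi(-x_i/\sigma)}\right]>0.$$

Differentiating the finite sum $\mathbb E\hat{\mathbf w}=\sum_{\mathbf y}\hat{\mathbf w}(\mathbf y)P_{\mathbf y}$ and using $\mathbb E\mathbf s=\mathbf 0$ gives

$$\mathbf G=\mathbb E\big[(\hat{\mathbf w}-\mathbf w)\mathbf s^{\mathrm T}\big].\tag{4}$$

Let $\mathbf L$ be diagonal, with $L_{ii}=\Lambda_{ii}$ if $o_i=0$ and $L_{ii}=0$ otherwise. Put $\mathbf F\triangleq\mathbf U_s^{\mathrm T}\mathbf D\mathbf L\mathbf D^{\mathrm T}\mathbf U_s$.

**Theorem 1.** *If $\hat{\mathbf w}$ is unbiased at $(\mathbf w,\mathbf o)$ in **(M2)**, then $\|\mathbf o\|_0=\kappa_o$, the matrix $\mathbf F$ is invertible, and*

$$\mathbb E\|\hat{\mathbf w}-\mathbf w\|_2^2\ \ge\ \operatorname{Tr}\mathbf F^{-1}.$$

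*Proof.* If $\|\mathbf o\|_0<\kappa_o$, then $\mathbf U_o=\mathbf I_N$. So (3) gives $\mathbf G=\mathbf 0$ and then $\mathbf U_s=\mathbf 0$, which is false. Hence $\|\mathbf o\|_0=\kappa_o$, and (3) says that column $i$ of $\mathbf G$ vanishes whenever $o_i\ne0$. By (3) and (4), the vector $\mathbf z\triangleq\sum_{i:\,o_i=0}s_i\mathbf U_s^{\mathrm T}\mathbf d_i$ therefore satisfies

$$\mathbb E\big[(\hat{\mathbf w}-\mathbf w)\mathbf z^{\mathrm T}\big]=\mathbf G\mathbf D^{\mathrm T}\mathbf U_s=\mathbf U_s,\qquad \mathbb E\big[\mathbf z\mathbf z^{\mathrm T}\big]=\mathbf F.$$

If $\mathbf F\mathbf a=\mathbf 0$, the second identity gives $\mathbf z^{\mathrm T}\mathbf a=0$ almost surely. The first then gives $\mathbf U_s\mathbf a=\mathbf 0$, so $\mathbf a=\mathbf 0$. Thus $\mathbf F$ is invertible. Since $\mathbf U_s^{\mathrm T}\mathbf U_s=\mathbf I$,

$$0\le\mathbb E\|\hat{\mathbf w}-\mathbf w-\mathbf U_s\mathbf F^{-1}\mathbf z\|_2^2=\mathbb E\|\hat{\mathbf w}-\mathbf w\|_2^2-2\operatorname{Tr}\mathbf F^{-1}+\operatorname{Tr}\mathbf F^{-1}.\qquad\square$$

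This contains all three cases of [3, Theorem 1]. No unbiased estimator exists when $\|\mathbf o\|_0<\kappa_o$. Otherwise the bound is $\operatorname{Tr}(\mathbf U_s^{\mathrm T}\mathbf D\mathbf L\mathbf D^{\mathrm T}\mathbf U_s)^{-1}$ when $\|\mathbf w\|_0=\kappa_w$, and it equals $\operatorname{Tr}(\mathbf D\mathbf L\mathbf D^{\mathrm T})^\dagger$ when $\|\mathbf w\|_0<\kappa_w$.

Condition (2) serves only to make $\mathbf F$ invertible in advance when both supports are full. Indeed, $\mathbf F\mathbf a=\mathbf 0$ forces $\mathbf D^{\mathrm T}\mathbf U_s\mathbf a$ to vanish off the support of $\mathbf o$. Then $(\mathbf U_s\mathbf a,-\mathbf D^{\mathrm T}\mathbf U_s\mathbf a)$ is a null vector of $\mathbf Q$ with at most $\kappa_w+\kappa_o$ non-zeros, so $\mathbf a=\mathbf 0$.

The bound is exact at the given point. If $\|\mathbf o\|_0=\kappa_o$ and $\mathbf F$ is invertible, the statistic $\mathbf w+\mathbf U_s\mathbf F^{-1}\mathbf z$, built for that point, has mean $\mathbf w$ and $\mathbf G=\mathbf U_s\mathbf F^{-1}\mathbf U_s^{\mathrm T}\mathbf D\mathbf L$. It satisfies (3) and attains equality.

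For **(M1)**, the same proof applies with $s_i=(r_i-x_i)/\sigma^2$ and $\Lambda_{ii}=1/\sigma^2$. Identity (4) then holds for every finite-variance estimator, because the likelihood ratio $\exp(\mathbf h^{\mathrm T}\mathbf s-\|\mathbf h\|_2^2/(2\sigma^2))$ of $\mathbf x+\mathbf h$ to $\mathbf x$ is differentiable in mean square at $\mathbf h=\mathbf 0$.

## 4. ML ESTIMATOR CONSISTENCY

The ML estimator for **(M2)** is any measurable choice of

$$(\hat{\mathbf w},\hat{\mathbf o})\in\underset{(\mathbf w,\mathbf o)\in\mathcal W\times\mathcal O}{\arg\max}\ P_{\mathbf y}(\mathbf w,\mathbf o).\tag{5}$$

As $N$ grows, $\mathcal W$, $\sigma$ and the true vector $\mathbf w_0\in\mathcal W$ stay fixed, while $\kappa_o$ and the true outlier vector $\mathbf o_0\in\mathcal O$ may change.

**Theorem 2.** *Let the $\mathbf d_i$ be i.i.d. copies of a random vector $\mathbf d$, and assume (2); it is enough that (2) holds with positive probability for one $N$. For every $\varepsilon>0$ there are $M<\infty$ and $\delta_*,\rho_*\in(0,1)$, independent of $N$, $\kappa_o$, $R_o$ and $\mathbf o_0$, such that*

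$$\Pr\big[\|\hat{\mathbf w}-\mathbf w_0\|_2\ge\varepsilon\big]\le M\,\delta_*^{-\kappa_o}\rho_*^N.\tag{6}$$

*In particular, if $\kappa_o/N\to0$, then $\hat{\mathbf w}\to\mathbf w_0$ in probability.*

*Proof.* For $\mathbf v\in\mathcal W$, $\delta\in[0,1)$ and $y=\pm1$, define

$$g_{\mathbf v}^\delta(y,\mathbf d)\triangleq\delta+\Phi\!\left(\frac{y\,\mathbf d^{\mathrm T}\mathbf v+\delta\|\mathbf d\|_2}{\sigma}\right),\qquad \rho_{\mathbf v}(\delta)\triangleq\mathbb E\sum_{y=\pm1}\sqrt{g_{\mathbf w_0}^\delta(y,\mathbf d)\,g_{\mathbf v}^\delta(y,\mathbf d)}.$$

Suppose $\|\mathbf w-\mathbf v\|_2<\delta$ and $\|\mathbf o\|_0\le\kappa_o$. If $o_i=0$, the $i$th factor of (1) is at most $g_{\mathbf v}^\delta(y_i,\mathbf d_i)$, since $\Phi$ is increasing. If $o_i\neq0$, it is at most $1\le g_{\mathbf v}^\delta(y_i,\mathbf d_i)/\delta$. Hence

$$P_{\mathbf y}(\mathbf w,\mathbf o)\le\delta^{-\kappa_o}\prod_{i=1}^Ng_{\mathbf v}^\delta(y_i,\mathbf d_i).\tag{7}$$

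By (5), $P_{\mathbf y}(\mathbf w_0,\mathbf o_0)\le\sqrt{P_{\mathbf y}(\mathbf w_0,\mathbf o_0)\,P_{\mathbf y}(\hat{\mathbf w},\hat{\mathbf o})}$. For outcomes $\mathbf y$ with $\|\hat{\mathbf w}-\mathbf v\|_2<\delta$, bound the two factors under the root by (7), with centers $\mathbf w_0$ and $\mathbf v$ respectively. Summing over $\mathbf y$ and averaging over the independent $\mathbf d_i$ gives

$$\Pr\big[\|\hat{\mathbf w}-\mathbf v\|_2<\delta\big]\le\delta^{-\kappa_o}\,\mathbb E\sum_{\mathbf y\in\{\pm1\}^N}\prod_{i=1}^N\sqrt{g_{\mathbf w_0}^\delta(y_i,\mathbf d_i)\,g_{\mathbf v}^\delta(y_i,\mathbf d_i)}=\delta^{-\kappa_o}\rho_{\mathbf v}(\delta)^N.\tag{8}$$

Now let $\mathbf v\ne\mathbf w_0$. Both $g_{\mathbf w_0}^0(\cdot,\mathbf d)$ and $g_{\mathbf v}^0(\cdot,\mathbf d)$ sum to one. So $\sqrt{ab}\le(a+b)/2$ gives $\rho_{\mathbf v}(0)\le1$, and since $\Phi$ is injective, equality requires $\mathbf d^{\mathrm T}(\mathbf v-\mathbf w_0)=0$ almost surely. In that case $(\mathbf v-\mathbf w_0,\mathbf 0)$ would almost surely be a null vector of $\mathbf Q$ with at most $2\kappa_w$ non-zeros, contrary to (2). Thus $\rho_{\mathbf v}(0)<1$. As $0\le g\le2$ and $g$ is continuous in $\delta$, bounded convergence gives $\delta_{\mathbf v}\in(0,1)$ with $\rho_{\mathbf v}(\delta_{\mathbf v})<1$.

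Cover the compact set $\{\mathbf v\in\mathcal W:\|\mathbf v-\mathbf w_0\|_2\ge\varepsilon\}$ by finitely many, say $M$, of the open balls with center $\mathbf v$ and radius $\delta_{\mathbf v}$. (If the set is empty, there is nothing to prove.) Adding (8) over these balls yields (6), with $\delta_*$ the smallest radius and $\rho_*$ the largest $\rho_{\mathbf v}(\delta_{\mathbf v})$. If $\kappa_o/N\to0$, then $\delta_*^{-\kappa_o/N}\rho_*\to\rho_*<1$, so the bound tends to zero exponentially. $\square$

The proof gives somewhat more than [3, Theorem 2]. When $\kappa_o/N\to0$, the bound (6) is summable in $N$, so convergence is almost sure by the Borel-Cantelli lemma. The constant $R_o$ only ensures that (5) has a solution, and may grow arbitrarily with $N$. Since (7) holds pointwise, the true outliers may also be chosen as a function of $\mathbf D$.

Finally, the theorem covers regressors to which the uniform law of large numbers in [5] does not apply. Take $p=1$, $w_0=0$ and a Cauchy regressor $d$. Then $\operatorname{Spark}(\mathbf Q)=N+1$ almost surely, so (2) holds for large $N$ whenever $\kappa_o/N\to0$. Yet $\Phi(-t)\le e^{-t^2/2}$ for $t\ge0$, so the expected log-likelihood of an outlier-free measurement is $-\infty$ at every $w\ne0$.

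## 5. REFERENCES

[1] Y. Jin and B. Rao, "Algorithms for robust linear regression by exploiting the connection to sparse signal recovery," in *Proc. ICASSP*, 2010.

[2] G. Giannakis, G. Mateos, S. Farahmand, V. Kekatos, and H. Zhu, "USPACOR: Universal sparsity-controlling outlier rejection," in *Proc. ICASSP*, 2011.

[3] E. Tsakonas, J. Jaldén, N. D. Sidiropoulos, and B. Ottersten, "Connections between sparse estimation and robust statistical learning," in *Proc. ICASSP*, 2013.

[4] E. Tsakonas, J. Jaldén, N. D. Sidiropoulos, and B. Ottersten, "Sparse conjoint analysis through maximum likelihood estimation," *IEEE Trans. on Sig. Processing*, vol. 61, 2013.

[5] W. Newey and D. McFadden, "Large sample estimation and hypothesis testing," in *Handbook of Econometrics*, vol. 4, Elsevier, 1994, pp. 2111–2245.

[6] P. Awasthi, A. Das, W. Kong, and R. Sen, "Trimmed maximum likelihood estimation for robust learning in generalized linear models," arXiv:2206.04777, 2022.

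[7] A. Wald, "Note on the consistency of the maximum likelihood estimate," *Ann. Math. Statist.*, vol. 20, pp. 595–601, 1949.

[8] I. A. Ibragimov and R. Z. Has'minskii, *Statistical Estimation: Asymptotic Theory*, Springer, 1981.

[9] W. H. Wong and X. Shen, "Probability inequalities for likelihood ratios and convergence rates of sieve MLEs," *Ann. Statist.*, vol. 23, pp. 339–362, 1995.

[10] C. Hennig, "Breakdown points for maximum likelihood estimators of location-scale mixtures," *Ann. Statist.*, vol. 32, 2004; arXiv:math/0410073.

[11] Z. Ben-Haim and Y. Eldar, "The Cramér-Rao bound for estimating a sparse parameter vector," *IEEE Trans. on Sig. Processing*, vol. 58, no. 6, 2010; see also arXiv:0905.4378.

[12] P. Stoica and B. C. Ng, "On the Cramér-Rao bound under parametric constraints," *IEEE Sig. Process. Lett.*, vol. 5, no. 7, pp. 177–179, 1998.

[13] H. Do and A. Lozano, "Cramer-Rao bound for arbitrarily constrained sets," arXiv:2601.19539, 2026.

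[14] D. Donoho and M. Elad, "Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell_1$ minimization," *Proc. Natl. Acad. Sci. USA*, vol. 100, pp. 2197–2202, 2003.
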